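# Classical shadows of the top $k$ eigenstates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be an unknown state with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and gap $\gamma=\lambda_k-\lambda_{k+1}>0$. Let $\tau$ be its best rank-$k$ approximation, normalized by the weight $p=\lambda_1+\dots+\lambda_k$. We construct a joint measurement whose classical outcome predicts $\operatorname{Tr}(O\tau)$ to accuracy $\epsilon$, for any later-specified observable with $\|O\|_\infty\le1$ and $\operatorname{Tr}(O^2)\le B$, from
$$O\!\left(\frac1{\gamma^2}+\frac{\sqrt{kB}}{p\,\epsilon}+\frac{\lambda_k^2}{p\,\gamma^2\epsilon^2}\right)$$
copies. The bound is independent of the dimension and needs no other spectral gap. This answers, for gapped states, a question of Grier, Pashayan and Schaeffer. Under mild restrictions on the parameters, the resulting worst-case bound is optimal up to a constant whenever its first term is not the largest. That term is also necessary when $\epsilon<1/k$ and $B\ge2/\lambda_k$.

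## I. Introduction

A classical shadow is a measurement record from which one can predict expectation values of observables chosen after the experiment [2]. Low rank makes such records cheaper. For a pure state, $s^*=\sqrt B/\epsilon+1/\epsilon^2$ copies suffice up to a constant [3]. For a state of rank $k$, $O(\sqrt{kB}/\epsilon+1/\epsilon^2)$ copies suffice [4, 5].

In practice the low-rank state of interest is mixed with noise, which may have full rank. A shadow of the noisy state then predicts the wrong values. Grier, Pashayan and Schaeffer [1] introduced the problem of learning a shadow of the principal eigenstate instead, and solved it when the principal eigenvalue exceeds $1/2$. They asked whether their bounds are optimal, what happens for other classes of observables, and whether anything comparable holds for the top $k$ eigenstates.

The last question does not reduce to $k$ instances of the original problem. The leading eigenvalues may coincide, so the individual eigenvectors need not be defined. They may also be of size $1/k$ or smaller, so the input can be far from pure.

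Write $\rho=\sum_{i=1}^d\lambda_i\phi_i$, where the $\phi_i$ are rank-one eigenprojectors, and fix $k<d$. Set
$$\rho_{\le k}=\sum_{i\le k}\lambda_i\phi_i,\qquad p=\operatorname{Tr}\rho_{\le k},\qquad \tau=\rho_{\le k}/p,\qquad \gamma=\lambda_k-\lambda_{k+1}.$$

> **Top-$k$ classical shadows**
>
> *Learning.* Measure $n$ copies of a state $\rho$ with $\gamma>0$ and store a classical record. Joint measurements are allowed.
>
> *Estimation.* Given the record and a Hermitian $O$ with $\|O\|_\infty\le1$ and $\operatorname{Tr}(O^2)\le B$, return $\operatorname{Tr}(O\tau)$ to within $\epsilon$, with probability at least $2/3$.

### A. Main result

**Theorem 1.** There is a protocol, depending only on $n$, $k$ and $d$, that solves the top-$k$ task for every $\rho$ with $\gamma>0$ and every $\epsilon\in(0,1)$, provided
$$n\ \ge\ C\left(\frac1{\gamma^2}+\frac{\sqrt{kB}}{p\,\epsilon}+\frac{\lambda_k^2}{p\,\gamma^2\epsilon^2}\right).$$
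Here $C$ is an absolute constant. For $M$ observables and overall failure probability $\delta$, the cost grows by a factor $O(\log(M/\delta))$.

Suppose, for example, that $\lambda_{k+1}\le\lambda_k/2$. The bound is then $O(1/\gamma^2)$ plus $1/p$ times the cost for a noiseless rank-$k$ state. The factor $1/p$ would be paid even if every noisy copy were labelled. Not knowing which copies are noisy costs an additive amount, independent of $B$ and $\epsilon$.

For lower bounds, let $n^*$ be the least number of copies that solves the task in every dimension under the promise $\lambda_k\ge\lambda$ and $\lambda_{k+1}\le\lambda-\Delta$. Since $p\ge k\lambda_k$, Theorem 1 gives $n^*=O(n_1+n_2+n_3)$, where
$$n_1=\frac1{\Delta^2},\qquad n_2=\frac{\sqrt{B/k}}{\lambda\epsilon},\qquad n_3=\frac{\lambda}{k\Delta^2\epsilon^2}.$$

**Theorem 2.** Assume $k\lambda\le1/4$, $0<\Delta\le\lambda/2$, $\epsilon\le1/8$ and $B\ge Ck$. Then
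$$n^*=\Theta(n_1+n_2+n_3)$$
in each of the following cases:

1. $n_1\le\max\{n_2,n_3\}$;
2. $\epsilon<1/k$ and $B\ge2/\lambda$.

The method is not tied to the Frobenius norm. Part 2 of the next result applies, for instance, to shadows for local observables.

**Corollary 3.** Let $\gamma>0$ and $n_0=1/\gamma^2+\lambda_k^2/(p\gamma^2\epsilon^2)$. Consider observables with $\|O\|_\infty\le1$.

1. If $O$ is known in advance, $O(n_0)$ copies suffice, with no dependence on $\operatorname{Tr}(O^2)$.
2. Suppose a protocol uses $m$ copies of any state of rank at most $k$ and predicts each observable in some class to within $\epsilon$ with probability $0.99$. Then $O(n_0+\sqrt k\,m/\gamma)$ copies of $\rho$ suffice to predict each of these observables on $\tau$ to within $O(\epsilon)$ with probability $2/3$.

### B. Technical challenges

The measurement of [1] projects onto the symmetric subspace, which succeeds with a probability that decays exponentially in the number of copies. We work in the typical Schur–Weyl sectors instead. Three difficulties arise.

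The first is bias. The natural estimator has an error of order up to $1/(n\gamma^2)$, which would impose a cost of $1/(\gamma^2\epsilon)$. We show that, once $n$ exceeds a constant multiple of $1/\gamma^2$, this bias is a single $1/n$ term with an exponentially small remainder. Two runs of different sizes cancel it.

The second is variance, since isolating the leading eigenstates correlates all the copies. We control it through an exact formula for the effect of one additional copy.

The third is the readout. Measuring without knowing $O$ adds a variance proportional to $B$. Its coefficient must be $k$, whatever the rank of $\rho$ and however small the gap.

The outcome is the following theorem. Define
$$\Xi=\sum_{a\le k<b}\frac{\lambda_a\lambda_b}{(\lambda_a-\lambda_b)^2}(\phi_b-\phi_a),\qquad \kappa=\frac{\lambda_k}\gamma,\qquad \mathcal V=t\kappa^2p,\qquad \Lambda=\frac{t\gamma^2}{\lambda_k}.$$

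**Theorem 4.** There is a measurement on $N\sim\mathrm{Poisson}(t)$ copies, requiring no knowledge of the spectrum, that returns a Hermitian matrix $\hat A$ and a number $W$. If $t\ge C_0/\gamma^2$, there is an event $\mathcal G$ of probability at least $1-Ce^{-c\Lambda}$ on which $N\le2t$, and
$$\mathbb E\Big[\big(\operatorname{Tr}O(\hat A-t\rho_{\le k}-\Xi)\big)^2\,1_{\mathcal G}\Big]\le C(\mathcal V+kB),\qquad \mathbb E\big[(W-tp)^2\,1_{\mathcal G}\big]\le C\mathcal V$$
for every Hermitian $O$ with $\|O\|_\infty\le1$ and $\operatorname{Tr}(O^2)\le B$.

The offset $\Xi$ is unknown to the learner, but it does not depend on $t$.

### C. Related work

Purification began with qubits [7] and has been extended to qudits [8], to arbitrary simple eigenvalues [9], and to nonasymptotic guarantees for many outputs [9, 10]. Combining [10] with [3] already gives $O(s^*)$ copies when $k=1$ and the gap is constant. These protocols extract one eigenvector, and their cost multiplies that of the subsequent shadow protocol.

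O'Donnell and Wright learn a full rank-$k$ approximation from $O(kd/\epsilon^2)$ copies, without a gap [11]. The unbiased estimators of [4, 5] are dimension-free but describe $\rho$ itself. Svetlichnyy [6] proves lower bounds for shadows of mixed states. Our bound $\Omega(n_2)$ is of the same kind, and we prove it directly because we need the eigenvalue promise.

Several tools are borrowed. Proposition 5 is a higher-dimensional form of a decomposition used for qubits in [7]. Our readout is built from a Gaussian version of Keyl's measurement [13], and the unweighted case of Lemma 12 is essentially the rank-dependent variance bound of [4, 5]. The matrix $\Xi$ is $\rho$ times the gradient of the excess function of [12]; for $k=1$ its coefficients are the variances of the geometric variables in [1]. We also use Okounkov's kernel [14], Jucys–Murphy elements [15, 16], the quantum Efron–Stein inequality [17], and bias cancellation in the style of the jackknife [18].

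### D. Open problems

We do not determine the complexity when $n_1$ dominates and either $\epsilon\ge1/k$ or $B<2/\lambda$. Polynomial approximation may do better there. We also count only copies. It would be useful to attain Theorem 1 with few gates, little quantum memory, or faulty measurements.

## II. Abbreviated preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_0$ is sufficiently large.

Schur–Weyl duality decomposes $(\mathbb C^d)^{\otimes N}$ as $\bigoplus_\mu\mathrm{Sp}_\mu\otimes V_\mu$, over Young diagrams $\mu$ with $N$ boxes and at most $d$ rows. Let $\pi_\mu$ be the polynomial representation on $V_\mu$, with character $s_\mu$ and unit highest weight vector $v_\mu$. Measuring $\mu$ on $\rho^{\otimes N}$ leaves $V_\mu$ in the state $\pi_\mu(\rho)/s_\mu(\rho)$. If $A_{[j]}$ is the leading $j\times j$ block of $A$, then
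$$\langle v_\mu|\pi_\mu(A)|v_\mu\rangle=\prod_j(\det A_{[j]})^{\mu_j-\mu_{j+1}}.\tag{1}$$

For a unitary $U$ with columns $u_i$, the *flag state* is $|U,\mu\rangle=\pi_\mu(U)v_\mu$. If $\mu=\alpha+\beta$ row by row for diagrams $\alpha,\beta$, the embedding $V_\mu\subset V_\alpha\otimes V_\beta$ acts as
$$|U,\mu\rangle\mapsto|U,\alpha\rangle\otimes|U,\beta\rangle.\tag{2}$$
Thus the columns of a flag state can be split among registers without knowing $U$.

The *content* of a box is its column index minus its row index. We write
$$y_j=\mu_j-j,\qquad c_j=y_j+1,\qquad g_j=\mu_j-\mu_{j+1},\qquad g=g_k,\qquad h_j=N\frac{\dim\mathrm{Sp}_{\mu-e_j}}{\dim\mathrm{Sp}_\mu}.$$
The last box of row $j$ has content $y_j$, and the next would have content $c_j$. Sums involving $h_j$ run over rows with $g_j>0$, and $\sum_jh_j=N$. Rows $1,\dots,k$ are called *top* rows and the others *bottom* rows.

For a sequence of operators $A$ on $N\sim\mathrm{Poisson}(t)$ copies, put $\langle A\rangle=\mathbb E\operatorname{Tr}(\rho^{\otimes N}A)$ and $\|A\|_\rho^2=\langle A^\dagger A\rangle$.

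In the upper-bound proofs we assume $t\gamma^2\ge C_0$. Then $1/p\le1/\lambda_k\le\Lambda\le t$ and $t^2/\mathcal V=\Lambda/(\lambda_kp)\le\Lambda^3$. Hence
$$t^2e^{-c\Lambda}=O(\mathcal V),\qquad e^{-c\Lambda}=O(p).\tag{3}$$

## III. Outline of main theorem

After $\mu$ is measured, the input may be treated as a flag state with a random, hidden basis.

**Proposition 5.** The state $\pi_\mu(\rho)/s_\mu(\rho)$ is a mixture of flag states $|U,\mu\rangle$.

*Proof.* By Schur's lemma, the identity on $V_\mu$ is proportional to the Haar average of $|V,\mu\rangle\langle V,\mu|$. Multiply on both sides by $\pi_\mu(\rho^{1/2})$. Write $\rho^{1/2}V$ as a unitary $U$ times an upper triangular matrix. The triangular factor only rescales $v_\mu$. ∎

Let $T_i$ project onto the event that deleting copy $i$ removes a box from a top row. Our basic operator is
$$\mathcal A_O=\sum_{i=1}^NO_iT_i,$$
where $O_i$ acts on copy $i$. It is permutation invariant, so it acts within each $V_\mu$. On a flag state it sees only the first $k$ basis vectors.

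**Lemma 6.** The operator $\mathcal A_O$ is Hermitian, and
$$\langle U,\mu|\mathcal A_O|U,\mu\rangle=\operatorname{Tr}(OA_U),\qquad A_U=\sum_{i\le k}w_i\,u_iu_i^\dagger .$$
The weights depend only on $\mu$ and $k$. They satisfy $0\le w_i\le\mu_i$ and $W:=\sum_iw_i=\sum_{j\le k}h_j$. If $g^2\ge N\ge1$, then $g_i\le w_i-w_{i+1}\le2g_i$ for $i<k$.

Next we compute the mean. Let $R_b$ be the probability that appending one copy of $\phi_b$ to the $N$ copies adds a box to a top row, and put $R=\sum_bR_b\phi_b$. Invariance under diagonal unitaries gives, for every matrix $X$,
$$\mathbb E\operatorname{Tr}\big[(\rho^{\otimes N}\otimes X)T_{N+1}\big]=\operatorname{Tr}(XR).\tag{4}$$
In particular $\langle\mathcal A_O\rangle=t\operatorname{Tr}(\rho OR)$.

**Theorem 7.** There is a set $\mathcal G$ of diagrams, of probability at least $1-Ce^{-c\Lambda}$, on which
$$N\le2t,\qquad g\ge t\gamma/2,\qquad \tfrac34t\lambda_k\le\mu_k\le3t\lambda_k.\tag{5}$$
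Moreover, uniformly in $b$,
$$tR_b=O(te^{-c\Lambda})+\begin{cases}t-\sum_{i>k}\lambda_i/(\lambda_b-\lambda_i)^2,&b\le k,\\[2pt] \sum_{i\le k}\lambda_i/(\lambda_b-\lambda_i)^2,&b>k.\end{cases}\tag{6}$$

Let $\Pi=\sum_{i\le k}\phi_i$. Equations (3) and (6) imply
$$\langle\mathcal A_O\rangle=\operatorname{Tr}O(t\rho_{\le k}+\Xi)+O(\sqrt{\mathcal V}),\qquad R\preceq\Pi+CpI,\qquad \mathbb EW\le Ctp.\tag{7}$$

It remains to bound the fluctuations of the hidden basis and of the final measurement.

**Theorem 8.** If $\|O\|_\infty\le1$, then $\|(\mathcal A_O-\langle\mathcal A_O\rangle)1_{\mathcal G}\|_\rho^2\le C\mathcal V$.

**Theorem 9.** There is a measurement on $V_\mu$, determined by $\mu$ and $k$, with the following property for $\mu\in\mathcal G$. On input $|U,\mu\rangle$, its output $\hat A$ has mean $A_U$, and $\operatorname{Var}\operatorname{Tr}(O\hat A)\le C(W+\mathcal V+kB)$.

Lemma 6 and Theorems 7–9 are proved in Appendices A–D.

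*Proof of Theorem 4.* Measure $\mu$, compute $W$, and apply Theorem 9. Let $\bar a=\langle\mathcal A_O\rangle$. Cauchy–Schwarz gives
$$(\operatorname{Tr}(OA_U)-\bar a)^2\le\langle U,\mu|(\mathcal A_O-\bar a)^2|U,\mu\rangle.$$
Average this over $\mu\in\mathcal G$ and over the mixture in Proposition 5. By Theorem 8 the result is $O(\mathcal V)$. Adding the conditional variance from Theorem 9 and using (7) proves the first claim. For the second, take $O=I$ in the same averaging argument, and note that $\operatorname{Tr}A_U=W$ and $\operatorname{Tr}\Xi=0$. ∎

## IV. The compound estimation procedure

Set $t=n/6$. Run the measurement of Theorem 4 on two independent batches, with Poisson means $t$ and $2t$, aborting if they need more than $n$ copies. Store
$$\hat\tau=\frac{\hat A_{2t}-\hat A_t}{W_t},$$
and answer a query $O$ with $\operatorname{Tr}(O\hat\tau)$. After an abort or a zero denominator, answer $0$.

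### A. Choice of parameters

*Proof of Theorem 1.* The term $1/\gamma^2$ ensures that both good events hold with probability at least $0.99$. On these events at most $6t=n$ copies are used. The offset $\Xi$ cancels in the numerator. By Markov's inequality, with probability at least $0.9$,
$$\operatorname{Tr}O(\hat A_{2t}-\hat A_t)=tp\operatorname{Tr}(O\tau)+O\big(\sqrt{\mathcal V+kB}\big),\qquad W_t=tp+O(\sqrt{\mathcal V}).$$
Relative to $tp$, these errors are $O\big(\kappa/\sqrt{tp}+\sqrt{kB}/(tp)\big)$. The other two terms in the theorem make this at most $\epsilon/4$, so the ratio is within $\epsilon$. Medians of independent repetitions give the statement for $M$ observables. ∎

*Proof of Corollary 3.* For part 1, measure $\mathcal A_O$ itself in each batch, and use Theorem 8 and (7).

For part 2, we prepare independent copies of $A_U/W$, which has rank at most $k$. Draw a height $j\le k$ with probability $j(w_j-w_{j+1})/W$, where $w_{k+1}=0$. Use (2) to split off a column of that height. It is the Slater determinant of $u_1,\dots,u_j$, so one of its qudits is in the state $\frac1j\sum_{i\le j}u_iu_i^\dagger$. Averaged over $j$, this is $A_U/W$.

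Repeat $m$ times, with $t\ge C(n_0+\sqrt k\,m/\gamma)$. With high probability $\mathcal G$ holds and $tp/2\le W\le2tp$. There are then at least $m$ columns of height $k$. For $j<k$ with $g_j>0$, the number of requests is binomial with mean at most $2mkg_j/W$. By its second factorial moment, it exceeds $g_j$ with probability at most $(2mk/W)^2$. Heights with $g_j=0$ are never requested. Since $p\ge k\gamma$, the total failure probability is at most $16km^2/(t\gamma)^2$, which is small.

Run the given protocol on these copies, and use $W$ times its answer in place of $\operatorname{Tr}(O\hat A)$. This adds an error $O(\epsilon tp)$ in each batch. The proof of Theorem 1 now applies. ∎

### B. Comparison to alternative approaches

The protocols below target the leading eigenstates and have dimension-free cost. Here $\eta=1-\lambda_1$.

| Protocol | Scope | Copies, up to a constant |
|---|---|---|
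| Compound procedure of [1] | $k=1$, $\sqrt\epsilon\le\eta<1/2$ | $B\eta/\epsilon^2+\eta/\epsilon^{5/2}$ |
| Purification [10], then [3] | $k=1$, $\gamma>0$ | $(1+\eta/\gamma^2)\,s^*$ |
| Theorem 1 | $k=1$, $\gamma>0$ | $1/\gamma^2+\sqrt B/(\lambda_1\epsilon)+\lambda_1/(\gamma^2\epsilon^2)$ |
| Theorem 1 | any $k$, $\gamma=\Omega(1/k)$ | $k^2+\sqrt{kB}/\epsilon+1/\epsilon^2$ |

## References

1. D. Grier, H. Pashayan, L. Schaeffer. Principal eigenstate classical shadows. COLT 2024; arXiv:2405.13939.
2. H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16 (2020).
3. D. Grier, H. Pashayan, L. Schaeffer. Sample-optimal classical shadows for pure states. *Quantum* 8 (2024).
4. A. Pelecanos, J. Spilecki, J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788.
5. A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.
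6. P. Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031.
7. J. I. Cirac, A. K. Ekert, C. Macchiavello. Optimal purification of single qubits. *Phys. Rev. Lett.* 82 (1999).
8. Z. Li, H. Fu, T. Isogawa, C. Silva, I. Chuang. Optimal quantum purity amplification. arXiv:2409.18167.
9. Z. Li, E. Theil, A. W. Harrow, I. Chuang. Quantum purity amplification for arbitrary eigenstates and multiple outputs. arXiv:2605.21570.
10. T. Scharnhorst, J. Spilecki, J. Wright. Nonasymptotic bounds for quantum purity amplification. arXiv:2605.27262.
11. R. O'Donnell, J. Wright. Efficient quantum tomography. STOC 2016.
12. R. O'Donnell, J. Wright. Efficient quantum tomography II. STOC 2017.
13. M. Keyl. Quantum state estimation and large deviations. *Rev. Math. Phys.* 18 (2006).
14. A. Okounkov. Infinite wedge and random partitions. *Selecta Math.* 7 (2001).
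15. A. Okounkov, A. Vershik. A new approach to representation theory of symmetric groups. *Selecta Math.* 2 (1996).
16. P. Biane. Representations of symmetric groups and free probability. *Adv. Math.* 138 (1998).
17. G. De Palma, M. Fanizza, C. Mowry, R. O'Donnell. Non-iid hypothesis testing: from classical to quantum. Preprint (2025).
18. M. H. Quenouille. Notes on bias in estimation. *Biometrika* 43 (1956).
19. S. Sra. On inequalities for normalized Schur functions. *European J. Combin.* 51 (2016).
20. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*, Chapter 5. Cambridge (2019).
21. A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.

## Appendix A: Weights of the hidden basis

Append a qudit $*$ to the $N$ copies, and let $S_i$ swap it with copy $i$. Put $Y=\sum_iS_i$, and let $X_i$ be the sum of the swaps between $i$ and the other original copies. These are Jucys–Murphy elements [15]. The operator $X_i$ measures the content of the box removed with copy $i$, and $Y$ measures the content of the box added with $*$. They commute, and
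$$YS_i=S_iX_i+I.\tag{8}$$
Fix the shape $\mu$ of the original copies. Let $P_c$ project onto this shape together with $Y=c$.

**Lemma 10.** For any function $\psi$, the operator $\sum_iS_i\psi(X_i)$ acts on the range of $P_c$ as the scalar $\sum_jh_j\psi(y_j)/(c-y_j)$.

*Proof.* The operator lies in the group algebra of the permutations of $N+1$ qudits and commutes with permutations of the first $N$. Branching is multiplicity free, so it is a scalar on the stated range. That scalar is $N$ times the normalized trace of $S_N\psi(X_N)$. The subspace $X_N=y_j$ occupies a fraction $h_j/N$ of the range. By (8), the diagonal entries of $S_N$ there equal $1/(c-y_j)$. ∎

Taking $\psi=1$ shows that $\sum_jh_j/(c-y_j)=c$ for every eigenvalue $c$ of $Y$. At these eigenvalues define
$$\varphi(c)=\sum_{j\le k}\frac{h_j}{c-y_j}=c-\sum_{j>k}\frac{h_j}{c-y_j}.\tag{9}$$

*Proof of Lemma 6.* Since $\operatorname{Tr}_*(O_*S_i)=O_i$, Lemma 10 gives $\mathcal A_O=\operatorname{Tr}_*[O_*\varphi(Y)]$, which is Hermitian. By covariance take $U=I$. The vector $v=v_\mu$ is a weight vector, so
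$$\langle v|\mathcal A_O|v\rangle=\sum_iw_iO_{ii},\qquad w_i=\langle v,i|\varphi(Y)|v,i\rangle.$$

Let $V'$ be the $U(i)$-module generated by $v$, which has highest weight $(\mu_1,\dots,\mu_i)$. The generators $E_{ab}$ with $a\le i<b$ annihilate $V'$, so $Y$ preserves $V'\otimes\mathbb C^i$. By Schur's lemma, the partial trace of $(z-Y)^{-1}$ over $\mathbb C^i$ is a scalar on $V'$. Weyl's dimension formula evaluates it as
$$\sum_{j\le i}\frac1{z-c_j}\prod_{l\le i,\ l\ne j}\Big(1+\frac1{c_j-c_l}\Big)=\prod_{l\le i}\Big(1+\frac1{z-c_l}\Big)-1.$$
This is the Perelomov–Popov identity. Subtracting the cases $i$ and $i-1$ yields
$$\langle v,i|(z-Y)^{-1}|v,i\rangle=\frac1{z-c_i}\prod_{l<i}\frac{z-y_l}{z-c_l}.$$
Consequently $m_{ij}:=\langle v,i|(Y-y_j)^{-1}|v,i\rangle$ vanishes for $j<i$. For $j\ge i$,
$$m_{ij}=\frac1{c_i-y_j}\prod_{l<i}\frac{y_l-y_j}{c_l-y_j}\in\Big[0,\frac1{c_i-y_j}\Big].$$
By (9), $w_i=\sum_{j\le k}h_jm_{ij}=\mu_i-\sum_{j>k}h_jm_{ij}$. Hence $0\le w_i\le\mu_i$, and $w_i=0$ for $i>k$. Also $\sum_iw_i=\mathcal A_I=\sum_{j\le k}h_j$.

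For $i<k<j$ we have $m_{i+1,j}-m_{ij}=g_im_{ij}/(c_{i+1}-y_j)$, which lies in $[0,g_i/g^2]$. Therefore $g_i\le w_i-w_{i+1}\le g_i(1+N/g^2)$. ∎

## Appendix B: Mean of the estimator

Up to permutations, the input consists of independent $\mathrm{Poisson}(t\lambda_i)$ numbers of copies of each $\phi_i$. This defines a distribution of $\mu$, the Poissonized Schur measure, for any nonnegative rates $\lambda_i$.

Put $\Phi(z)=e^{tz}\prod_i(1-\lambda_i/z)$. Okounkov's formula [14] states that, for an integer $\ell\ge0$,
$$\Pr[\ell\in\{y_j\}]=\frac1{(2\pi i)^2}\oint\!\!\oint\frac{\Phi(z)}{\Phi(\omega)}\frac{\omega^\ell}{z^{\ell+1}}\frac{dz\,d\omega}{z-\omega},\tag{10}$$
over positively oriented circles with $|z|>|\omega|>\max_i\lambda_i$.

For an integer $\theta\ge1$, let $\mathcal N_\theta=\#\{j:y_j\ge\theta\}$. Let $R_b^\theta$ be the probability that an appended $\phi_b$ adds a box of content at least $\theta$.

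**Lemma 11.** Suppose $\sum_i\lambda_i\le1$, $x=\theta/t\le3$ and $0<\delta\le x/2$. Suppose also that $|\lambda_i-x|\ge\delta$ for all $i$, and that $t\delta^2$ exceeds a large constant. Let $k'\ge0$ be the number of rates above $x$, and put $\Lambda'=t\delta^2/x$. Then $\mathbb E\mathcal N_\theta=k'+O(e^{-c\Lambda'})$, and (6) holds with $R_b^\theta,k',\Lambda'$ in place of $R_b,k,\Lambda$.

*Proof.* Set $F(z)=\Phi(z)z^{-\theta}$. Summing (10) over $\ell\ge\theta$ gives
$$\mathbb E\mathcal N_\theta=\frac1{(2\pi i)^2}\oint\!\!\oint\frac{F(z)}{F(\omega)}\frac{dz\,d\omega}{(z-\omega)^2}.\tag{11}$$
The number of boxes of content at least $\theta$ is $\sum_j(y_j+1-\theta)_+$. Differentiating a Poisson expectation amounts to appending one copy, so the $\lambda_b$-derivative of its mean is $tR_b^\theta$. Sum (10) with weights $\ell+1-\theta$ and differentiate:
$$tR_b^\theta=\frac1{(2\pi i)^2}\oint\!\!\oint\frac{F(z)}{F(\omega)}\frac{z\,dz\,d\omega}{(z-\omega)^2(z-\lambda_b)(\omega-\lambda_b)}.\tag{12}$$

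*Main terms.* Replace the $\omega$-circle by the boundaries $\Gamma_-$ and $\Gamma_+$ of two rectangles. Both have $|\operatorname{Im}\omega|\le\delta/16$, and their real ranges are $[-\delta/16,\,x-\delta/2]$ and $[x+\delta/2,\,5]$. Now shrink the $z$-circle to $|z|=x$. Since $F(z)/(z-\lambda_b)$ is holomorphic away from $0$, the only pole crossed is $z=\omega\in\Gamma_+$.

In (11) the residue is $F'(\omega)/F(\omega)$, which integrates to $k'$. In (12) it is
$$\frac1{(\omega-\lambda_b)^2}\Big(t\omega-\theta+\sum_{i\ne b}\frac{\lambda_i}{\omega-\lambda_i}\Big).$$
A summand with $\lambda_i$ and $\lambda_b$ on the same side of $x$ integrates to zero over $\Gamma_+$. The remaining terms give exactly the main terms of (6).

*Remainder.* We have
$$\log\Big|\frac{F(z)}{F(x)}\Big|=tx\Big(\operatorname{Re}\frac zx-1-\log\Big|\frac zx\Big|\Big)+\sum_i\log\Big|\frac{1-\lambda_i/z}{1-\lambda_i/x}\Big|.$$
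The last ratio equals $1+\frac{\lambda_i(z-x)}{z(x-\lambda_i)}$, and its reciprocal equals $1+\frac{\lambda_i(x-z)}{x(z-\lambda_i)}$. On $|z|=x$ this gives
$$\log\Big|\frac{F(z)}{F(x)}\Big|\le-\frac{t|z-x|^2}{2x}+\frac{|z-x|}{x\delta}\le\frac{\Lambda'}{2(t\delta^2)^2}.$$

For $\omega\in\Gamma_\pm$, write $\omega/x=\xi+i\xi'$. We claim that
$$\xi-1-\log|\xi+i\xi'|\ge c\,\delta|\omega-x|/x^2.$$
If $\xi\le1/4$, the left side is at least $1/4$. Otherwise use $\log|\xi+i\xi'|\le\log\xi+\xi'^2/(2\xi^2)$, together with
$$\xi-1-\log\xi\ge\frac{(\xi-1)^2}{2\max\{1,\xi\}},\qquad|\xi'|\le\frac{|\xi-1|}8,\qquad|\xi-1|\ge\frac\delta{2x}.$$
This proves the claim. Since $|\omega-\lambda_i|\ge\delta/16$, it follows that
$$\log\Big|\frac{F(\omega)}{F(x)}\Big|\ge\Big(ct\delta-\frac{16}\delta\Big)\frac{|\omega-x|}x\ge c\,\Lambda'\frac{|\omega-x|}\delta.$$
Thus $\int_{\Gamma_\pm}|F(x)/F(\omega)|\,|d\omega|\le C\delta e^{-c\Lambda'}$. The rectangles stay at distance at least $\delta/4$ from the circle, so $\oint|dz|/|z-\omega|^2\le C/\delta$. The remainder is therefore $O(e^{-c\Lambda'})$ in (11), and $O(x\delta^{-2}e^{-c\Lambda'})=O(te^{-c\Lambda'})$ in (12). ∎

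*Proof of Theorem 7.* Choose integers $\theta_\pm$ with
$$\theta_-/t\in[\lambda_{k+1}+\tfrac\gamma5,\ \lambda_{k+1}+\tfrac\gamma4],\qquad\theta_+/t\in[\lambda_k-\tfrac\gamma4,\ \lambda_k-\tfrac\gamma5].$$
Lemma 11 with $\delta=\gamma/10$ gives $\mathbb E\mathcal N_{\theta_\pm}=k+O(e^{-c\Lambda})$.

By the branching rule, the diagrams with and without one of the rates can be coupled to interlace. So $\mathcal N_\theta\le k+\mathcal N'_\theta$, where $\mathcal N'_\theta$ is the count for the rates $\lambda_{k+1},\dots,\lambda_d$ alone. Lemma 11 with $k'=0$ bounds $\mathbb E\mathcal N'_{\theta_\pm}$ by $Ce^{-c\Lambda}$. Hence $\mathbb E|\mathcal N_{\theta_\pm}-k|\le Ce^{-c\Lambda}$.

Interlacing also bounds $\mu_k$ by the first row for the rates $\lambda_k,\dots,\lambda_d$. Apply the lemma to these rates, with $\theta/t\in[2\lambda_k,3\lambda_k]$ and $\delta=\lambda_k$. This gives $\Pr[\mu_k>3t\lambda_k]\le Ce^{-c\Lambda}$.

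Let $\mathcal G$ be the event that $N\le2t$, $y_{k+1}<\theta_-$, $y_k\ge\theta_+$ and $\mu_k\le3t\lambda_k$. It has the required probability and implies (5). On $\mathcal G$, an added box lies in a top row exactly when its content is at least $\theta_+$. Therefore $|R_b-R_b^{\theta_+}|\le\Pr[\mathcal G^c]$, which proves (6). ∎

## Appendix C: Variance due to the hidden basis

We prove Theorem 8. Primes on operators refer to $N+1$ copies.

### 1. Efron–Stein inequality

For permutation-invariant operators whose norms grow polynomially in $N$,
$$\|A-\langle A\rangle\|_\rho^2\le t\,\|A'-A\otimes I\|_\rho^2,\tag{13}$$
where the right side is evaluated in $\rho^{\otimes(N+1)}$.

To see this, use $J$ slots, each independently holding a copy with probability $t/J$. The semi-inner product $\langle A^\dagger\tilde A\rangle$ is a tensor product over the slots, and each factor has $I$ as a unit vector. Decompose each factor into the span of $I$ and its orthogonal complement. The variance is then at most the sum, over slots, of the squared distance from $A$ to the operators acting trivially on that slot. Bound each distance by evaluating $A$ with the slot omitted, and let $J\to\infty$.

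### 2. The effect of one more copy

Fix $\mu$ with $g\ge k$, and let $f(z)=1[z\ge y_k]$. On the sector where the first $N$ copies have shape $\mu$,
$$T_i=f(X_i),\qquad T_i'=S_if(Y)S_i,\qquad T'_*=f(Y).$$
Induction on powers in (8), followed by polynomial interpolation, gives
$$S_if(Y)S_i-f(X_i)=S_i\,\frac{f(Y)-f(X_i)}{Y-X_i}.$$
The denominator never vanishes, because successive boxes have different contents.

Multiply on the right by $P_c$, which replaces $Y$ by $c$. We have $O_iS_i=S_iO_*$, and $O_*$ commutes with $X_i$ and preserves $\mu$. Summing over $i$ with Lemma 10 yields
$$(\mathcal A_O'-\mathcal A_O)P_c=\sum_{c'}K(c',c)\,P_{c'}O_*P_c,\qquad K(c',c)=f(c)+\sum_j\frac{h_j\,(f(c)-f(y_j))}{(c-y_j)(c'-y_j)}.\tag{14}$$

There are three cases.

- If $c$ and $c'$ are both in top rows, only $j>k$ contributes, and $|K|\le1+N/g^2$.
- If both are in bottom rows, only $j\le k$ contributes, and $|K|\le W/g^2$.
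- Otherwise, partial fractions and (9) give $K=(\varphi(c)-\varphi(c'))/(c-c')$. By (9), $|\varphi(z)-z|\le N/g$ at the top content and $|\varphi(z)|\le N/g$ at the bottom content. The top content is positive, the bottom content is at most $\mu_{k+1}$, and they differ by at least $g$. Hence $|K|\le\mu_k/g+2N/g^2$.

In every case $|K|\le3N/g$. On $\mathcal G$ we have $|K|\le8\kappa$, and also $K^2\le W/g^2$ in the second case.

### 3. Summing the contributions

Each $P_c$ commutes with $\rho^{\otimes(N+1)}$, so the terms $P_{c'}O_*P_c$ are orthogonal for $\|\cdot\|_\rho$. Their squared norms, summed over $c$ and $c'$, total at most the probability of $\mu$.

Now sum over $\mu$ as well and use (4). The terms with $c$ in a top row have total squared norm at most $\operatorname{Tr}(\rho R)$. Those with $c'$ in a top row have total squared norm $\operatorname{Tr}(O\rho OR)$. Both quantities are $O(p)$ by (7). For the second, note that $\operatorname{Tr}(\rho\,O\Pi O)\le p$, because $O\Pi O$ is a positive contraction of rank at most $k$. Therefore
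$$\|(\mathcal A'_O-\mathcal A_O)1_{\mathcal G}\|_\rho^2\le C\kappa^2p+\frac{4\,\mathbb EW}{(t\gamma)^2}\le C\kappa^2p.\tag{15}$$

To handle small gaps, let $\chi$ be the function of $g$ that equals $0$ below $t\gamma/8$, equals $1$ above $t\gamma/4$, and is linear in between. Note that $t\gamma/8\ge k$. We have
$$\mathcal A_O'\chi'-\mathcal A_O\chi=(\mathcal A_O'-\mathcal A_O)\chi+\mathcal A_O'(\chi'-\chi).$$
On $\mathcal G$, $\chi=\chi'=1$, so (15) applies. Off $\mathcal G$, use $|K|\chi\le24N/(t\gamma)$, $\|\mathcal A'_O\|_\infty\le N+1$ and $|\chi'-\chi|\le8/(t\gamma)$. By Cauchy–Schwarz, this part contributes at most
$$C(t\gamma)^{-2}\,\mathbb E\big[(N+1)^21_{\mathcal G^c}\big]\le C\gamma^{-2}e^{-c\Lambda}\le Cte^{-c\Lambda}.$$
Equations (13) and (3) now bound the variance of $\mathcal A_O\chi$ by $C\mathcal V$. Finally, $|\langle\mathcal A_O\chi\rangle-\langle\mathcal A_O\rangle|\le\mathbb E[N1_{\mathcal G^c}]=O(\sqrt{\mathcal V})$, and $\chi=1$ on $\mathcal G$. This proves Theorem 8. ∎

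## Appendix D: Variance due to the readout

Let $\alpha$ have at most $r$ rows. For $Z\in\mathbb C^{d\times r}$, put $|Z\rangle=\pi_\alpha([Z\ \,0])v_\alpha$. By Schur's lemma, the operators $|Z\rangle\langle Z|e^{-\|Z\|_F^2}dZ$ form a measurement on $V_\alpha$ after normalization. It is covariant, so we analyze it at $U=I$. By (1), the outcome density is then proportional to
$$e^{-\|Z\|_F^2}\prod_{j\le r}|\det Z_{[j]}|^{2(\alpha_j-\alpha_{j+1})}.\tag{16}$$
Write $Q_j=\sum_{i\le j}u_iu_i^\dagger$.

### 1. Slowly varying weights

**Lemma 12.** Let $\beta$ have at most $r$ rows. Suppose $x_{r+1}=0$ and $0\le x_i-x_{i+1}\le L(\beta_i-\beta_{i+1})$ for $i\le r$. From $|U,\beta\rangle$ one can obtain an unbiased estimator of $\sum_ix_iu_iu_i^\dagger$ whose trace against $O$ has variance at most $2L\sum_ix_i+2L^2rB$.

*Proof.* First consider the measurement (16). For small real $z$, a linear change of variables gives
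$$\mathbb E\,e^{z\operatorname{Tr}(OZZ^\dagger)}=\det(I-zO)^{-r}\,\langle v_\alpha|\pi_\alpha((I-zO)^{-1})|v_\alpha\rangle.$$
Expand the logarithm to second order using (1). This shows that $ZZ^\dagger-rI$ has mean $\sum_i\alpha_iu_iu_i^\dagger$, and that its trace against $O$ has variance
$$r\operatorname{Tr}O^2+\sum_j(\alpha_j-\alpha_{j+1})\big[2\operatorname{Tr}(Q_jO^2)-\operatorname{Tr}(Q_jOQ_jO)\big]\le rB+2\sum_i\alpha_i.$$

Now draw $\xi$ uniformly from $[0,1)$ and set $\alpha_i=\lfloor x_i/L+\xi\rfloor$. Both $\alpha$ and $\beta-\alpha$ are diagrams, so (2) supplies $|U,\alpha\rangle$. Measure it and return $L(ZZ^\dagger-rI)$. This is unbiased. Rounding adds a variance of at most $L^2(\sum_{i\le r}|O_{ii}|)^2\le L^2rB$. ∎

### 2. The jump after row $k$

The weights of $A_U$ fall from $w_k$ to $0$ across a gap of only $g$ boxes. Applying Lemma 12 directly would multiply $kB$ by $\kappa^2$. To avoid this, we also use columns taller than $k$.

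**Lemma 13.** Let $r\ge k$, and let $\alpha$ have at most $r$ rows, with $\alpha_1=\dots=\alpha_k$. Put
$$M=\alpha_1+r,\qquad a=\alpha_k-\alpha_{k+1}+k,$$
and suppose $a\ge4r$. Let $Z_k$ be the first $k$ columns of $Z$, and set $E=Z_kZ_k^\dagger-kI$. Then
$$\mathbb EE=qQ_k+\sum_{i\le r}x_iu_iu_i^\dagger,\qquad\operatorname{Var}\operatorname{Tr}(OE)\le kB+15kM^2/a.$$
The coefficients do not depend on $U$. They satisfy $q\ge M/2$ and $0\le x_i-x_{i+1}\le(kM/a^2)(\alpha_i-\alpha_{i+1})$, with $x_{r+1}=0$.

*Proof.* *Reduction to a random subspace.* In (16), the rows after the first $r$ are independent standard complex Gaussians. Write the leading block as $Z_{[r]}=VT$, with $V$ unitary and $T$ upper triangular with positive diagonal. The density factors, so $V$ and $T$ are independent. The Haar density of $V$ is proportional to $\prod_j|\det V_{[j]}|^{2(\alpha_j-\alpha_{j+1})}$. The off-diagonal entries of $T$ are standard Gaussians, and $T_{ii}^2\sim\mathrm{Gamma}(\alpha_i+r-i+1)$.

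Thus $T_{[k]}$ is the triangular factor of a Wishart matrix with $M$ degrees of freedom. Let $H$ project onto the first $k$ columns of $V$. The law of $V$ is invariant under right multiplication by $U(k)$. So, given $H$, the leading $r\times r$ block of $Z_kZ_k^\dagger$ is such a Wishart matrix on the range of $H$.

The Gaussian rows contribute variance at most $kB+2kM$, and the Wishart matrix at most $kM$. Hence
$$\mathbb EE=M\,\mathbb EH-kQ_r,\qquad\operatorname{Var}\operatorname{Tr}(OE)\le kB+3kM+M^2\operatorname{Var}\operatorname{Tr}(OH).\tag{17}$$

*A recursion for $H$.* Suppose $r>k$, and let $z$ be the last row of $V$. Write $V=\operatorname{diag}(V',1)\,G(z)$, where $G(z)$ is a unitary with last row $z$ whose leading $(r-1)\times(r-1)$ block is upper triangular. Under Haar measure, $V'$ is Haar distributed and independent of $z$. For $j<r$,
$$|\det V_{[j]}|^2=|\det V'_{[j]}|^2\Big(1-\sum_{i\le j}|z_i|^2\Big).$$
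So under our density $V'$ and $z$ remain independent, and $V'$ has the corresponding law in dimension $r-1$. For a uniform unit vector, the successive ratios of the quantities $1-\sum_{i\le j}|z_i|^2$ are independent Beta variables. After reweighting,
$$1-\sum_{i\le k}|z_i|^2\sim\mathrm{Beta}(a_r-k,\,k),\qquad\text{where }a_j:=\alpha_1-\alpha_j+j.$$
The range of $H$ is a hyperplane in the span of $u_r$ and the first $k$ columns of $V'$. The displayed variable is the squared overlap of its normal vector with $u_r$.

By induction and $U(k)$-invariance, $H$ has the law of $H_r$ in the recursion
$$H_k=Q_k,\qquad H_j=H_{j-1}+u_ju_j^\dagger-\psi_j\psi_j^\dagger.$$
Here $\psi_j$ is a unit vector in the $(k+1)$-dimensional range of $H_{j-1}+u_ju_j^\dagger$, with density proportional to $|\langle\psi_j,u_j\rangle|^{2(a_j-k-1)}$.

This is the outcome distribution of the symmetric measurement of [1, 3]. For $\ell$ copies of $u$ in dimension $D$, the moment formulas there give
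$$\mathbb E\psi\psi^\dagger=\frac{I+\ell uu^\dagger}{D+\ell},\qquad\operatorname{Var}\langle\psi|\tilde O|\psi\rangle\le\frac{\operatorname{Tr}\tilde O^2+2\ell\langle u|\tilde O^2|u\rangle}{(D+\ell)^2}.\tag{18}$$
In our case $D+\ell=a_j\ge a$.

*Mean.* By (18), $\mathbb E[H_j\mid H_{j-1}]=(1-1/a_j)H_{j-1}+(k/a_j)u_ju_j^\dagger$. Put $b_j=\prod_{l=j+1}^r(1-1/a_l)$. Equation (17) gives the claimed mean with
$$x_j=k\Big(\frac{Mb_j}{a_j}-1\Big)\quad(k<j\le r),\qquad x_1=\dots=x_k=x_{k+1},\qquad q=Mb_k-k-x_{k+1}.$$
If $r>k$, then $x_r=k\alpha_r/a_r$, and for $k<j<r$,
$$x_j-x_{j+1}=\frac{kMb_{j+1}}{a_ja_{j+1}}(\alpha_j-\alpha_{j+1}).$$
Since $M\ge a$, the bounds on the differences follow. Also $q\ge M(1-r/a-k/a)\ge M/2$.

*Variance.* Apply (18) to the compression of $O-O_{jj}I$. The conditional variance at step $j$ is at most
$$\frac{8k}{a^2}+\frac2a\langle u_j|OH_{j-1}O|u_j\rangle.$$
We have $\mathbb EH_{j-1}\preceq Q_k+(k/a)(Q_r-Q_k)$, a matrix of trace at most $2k$. Later steps only contract earlier fluctuations. Summing over $j$ gives $\operatorname{Var}\operatorname{Tr}(OH)\le8kr/a^2+4k/a\le12k/a$. Substitute this in (17). ∎

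### 3. Proof of Theorem 9

Let $r$ be the number of rows longer than $\mu_k/2$. Output $0$ unless $g^2\ge N\ge1$ and $g\ge8r$. On $\mathcal G$ we have $r\le2N/\mu_k\le6/\lambda_k$, so these conditions hold.

Let $\beta$ consist of the columns of $\mu$ of height less than $k$. Let $\alpha$ have $\lfloor g_j/2\rfloor$ columns of height $j$ for each $k\le j\le r$. By (2), we can split off $|U,\beta\rangle$ and two copies of $|U,\alpha\rangle$. The parameters of Lemma 13 satisfy
$$a\ge g/2\ge4r,\qquad \mu_k\ge M\ge\alpha_1\ge\tfrac12(\mu_k/2-r)\ge\mu_k/6.$$

Measure the three registers separately. We give the variance of each estimator's trace against $O$, for $\mu\in\mathcal G$.

1. On $|U,\beta\rangle$, apply Lemma 12 with weights $w_i-w_k$, with $k$ rows and $L=2$. Lemma 6 verifies the hypothesis. The estimator $E_1$ has variance at most $4W+8kB$.
2. On the first $|U,\alpha\rangle$, obtain $E$ from Lemma 13. Its variance is at most $kB+Ckt\lambda_k^2/\gamma\le kB+C\mathcal V$.
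3. On the second $|U,\alpha\rangle$, apply Lemma 12 to the weights $x_i$ of Lemma 13. Here $L=kM/a^2\le48k\lambda_k/(t\gamma^2)\le k\lambda_k$. The estimator $E_2$ has variance at most $2L^2(N+rB)\le4tp+12kB$.

Output
$$\hat A=E_1+\frac{w_k}q\,(E-E_2).$$
Its mean is $\sum_{i\le k}(w_i-w_k)u_iu_i^\dagger+w_kQ_k=A_U$. The three estimators are independent given $U$ and $\mu$, and $w_k/q\le12$. This proves the variance bound. ∎

## Appendix E: Lower bounds

We work under the assumptions of Theorem 2. To *pad* a positive matrix of trace at most $1$ is to complete it to a state with a fixed flat block on additional dimensions, whose eigenvalues are at most $\lambda-\Delta$.

### 1. The bound $\Omega(n_3)$

Let $\psi_\pm$ be pure qubit states with $\psi_+-\psi_-=2\epsilon\,\sigma_z$. Pad the matrices $I_k\otimes[(\lambda-\Delta)I_2+\Delta\psi_\pm]$ to obtain $\rho_\pm$. Their target values for $O=I_k\otimes\sigma_z$ differ by $4\epsilon$. On the other hand,
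$$\|\sqrt{\rho_+}-\sqrt{\rho_-}\|_F^2=8k\epsilon^2\big(\sqrt\lambda-\sqrt{\lambda-\Delta}\big)^2\le8/n_3.$$
This squared distance is subadditive under tensor products and bounds the squared trace distance. So $\Omega(n_3)$ copies are needed.

### 2. The bound $\Omega(n_1)$ when $\epsilon<1/k$ and $B\ge2/\lambda$

We use the second-moment method, as for classical spiked matrices [21]. Let $D=2\lceil1/(8(\lambda-\Delta))\rceil$. Then $D(\lambda-\Delta)\in[1/4,3/4]$ and $D\le B$. For a pure state $\phi$ on $\mathbb C^D$, pad
$$\lambda I_{k-1}\oplus[(\lambda-\Delta)I_D+\Delta\phi]$$
to obtain $\rho_\phi$. Fix a traceless reflection $O$ on $\mathbb C^D$, and draw $\phi$ uniformly from its $+1$ or its $-1$ eigenspace. The target value is $\pm1/k$.

Let $\rho_0$ result from replacing $\phi$ by $I_D/D$. It commutes with every $\rho_\phi$, and
$$\operatorname{Tr}(\rho_\phi\rho_{\phi'}\rho_0^{-1})\le1+4\Delta^2D\operatorname{Tr}(\phi\phi').$$
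For independent $\phi,\phi'$ from the same eigenspace, the $j$th moment of $\frac D2\operatorname{Tr}(\phi\phi')$ is at most $j!$. So for $8n\Delta^2<1$, the $\chi^2$-divergence of either mixture $\mathbb E\rho_\phi^{\otimes n}$ from $\rho_0^{\otimes n}$ is at most $(1-8n\Delta^2)^{-1}-1$. If $n\le c/\Delta^2$, the sign cannot be recovered with probability $2/3$.

### 3. The bound $\Omega(n_2)$ when $B\ge k^3\epsilon^2$

If $\epsilon^2kB\le C$, then $n_2=O(n_3)$ and we are done. Assume otherwise. Choose an even $D\in[B/2,B]$, and set $\zeta=4\epsilon$ and $m=\lfloor c_0\sqrt{kD}/\epsilon\rfloor$ for a small constant $c_0$.

*The ensemble.* Let $O$ be a Haar-random traceless reflection on $\mathbb C^D$. Let $A=I\pm\zeta O$, with a uniformly random sign. Draw $G$ from the unit sphere of $\mathbb C^{D\times k}$ with density proportional to $\|A^{1/2}G\|_F^{2m}$, and put
$$\tau=\frac{A^{1/2}GG^\dagger A^{1/2}}{\|A^{1/2}G\|_F^2}.$$

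Take the plus sign, and let $b=\operatorname{Tr}(G^\dagger OG)$. Then $\operatorname{Tr}(O\tau)=(b+\zeta)/(1+\zeta b)$. Under the uniform law, $b$ has mean $0$ and variance $1/(kD+1)$. The reweighting is increasing in $b$. Hence $\operatorname{Tr}(O\tau)\ge2\epsilon$ except with probability $4/(\zeta^2kD)$. The minus sign is symmetric.

The matrix $G^\dagger AG/\operatorname{Tr}(G^\dagger AG)$ is a convex combination of two trace-normalized $k\times k$ Wishart matrices with $D/2$ degrees of freedom. The reweighting does not change their laws. Since $D/k$ is large, standard singular value bounds place the nonzero eigenvalues of $\tau$ in $[1/(2k),2/k]$ with high probability.

Call $\tau$ *typical* if it has both properties. This has probability at least $0.99$. For typical $\tau$, padding $2k\lambda\tau$ gives a state that satisfies the promise and has target $\tau$.

If $n\le m/(200k\lambda)$, then $m$ copies of $\tau$ simulate $n$ copies of this state, except with probability $0.01$. A correct protocol with this $n$ would give a measurement on $\tau^{\otimes m}$, independent of $O$, whose outcome together with $O$ determines the sign with probability at least $0.64$. We show that no such measurement exists.

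*The shape.* The operator $\mathbb E(GG^\dagger)^{\otimes m}$ for uniform $G$ is a scalar on each Schur–Weyl sector. So the averaged input, conditioned on $\mu$, is $\pi_\mu(A)/s_\mu(A)$. The law of $\mu$ depends on neither $O$ nor the sign, and we may assume that $\mu$ is measured first.

The sum of all swaps measures the total content of $\mu$, and $\mu$ has at most $k$ rows. For typical $\tau$ this gives
$$\mathbb E\|\mu\|_2^2\le m^2\operatorname{Tr}\tau^2+2km\le2m^2/k+2km.$$
Using $B\ge k^3\epsilon^2$ and Markov's inequality, we obtain $\zeta^2\|\mu\|_2^2/D\le Cc_0$ with probability at least $0.98$.

*The remaining measurement.* Put $\bar s_\mu=s_\mu(A)/\dim V_\mu$. Consider a measurement element on $V_\mu$, normalized to a state $\sigma$. Its likelihood ratio against the maximally mixed input is $\mathcal L=\operatorname{Tr}(\sigma\pi_\mu(A))/\bar s_\mu$. Schur's lemma gives
$$\mathbb E_O\mathcal L=1,\qquad\mathbb E_O\mathcal L^2\le\max_{V_\nu\subset V_\mu\otimes V_\mu}\frac{\bar s_\nu}{\bar s_\mu^2}=\frac{\bar s_{2\mu}}{\bar s_\mu^2}.$$
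The last step uses two facts. Every such $\nu$ is dominated by $2\mu$, and normalized Schur polynomials at nonnegative arguments increase in the dominance order [19].

Define $f(U)=\log\langle v_\mu|\pi_\mu(U^\dagger AU)|v_\mu\rangle$. By (1), $\bar s_\mu=\mathbb E_Ue^{f}$ and $\bar s_{2\mu}=\mathbb E_Ue^{2f}$. If $U^\dagger AU=LL^\dagger$ is the Cholesky factorization, then
$$df=\sum_i\mu_i\big(L^{-1}\,d(U^\dagger AU)\,L^{-\dagger}\big)_{ii},\qquad\text{so}\qquad|df|\le4\zeta\|\mu\|_2\,\|dU\|_F.$$
An $\ell$-Lipschitz function on $U(D)$ satisfies $\mathbb Ee^{2(f-\mathbb Ef)}\le e^{C\ell^2/D}$ [20]. Together with Jensen's inequality, this yields
$$\mathbb E_O\mathcal L^2\le\exp\big(C\zeta^2\|\mu\|_2^2/D\big).$$

For small $c_0$, the joint law of $O$ and the outcome is therefore within total variation distance $0.03$ of one fixed law, under either sign. The sign can be guessed with probability at most $0.53$, a contradiction. Hence $n^*>m/(200k\lambda)=\Omega(n_2)$.

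### 4. Proof of Theorem 2

If $n_3$ is the largest term, use part 1. If $n_2$ is the largest, then $n_2\ge1/\Delta^2\ge k/\lambda$, which forces $B\ge k^3\epsilon^2$, so part 3 applies. If $n_1$ is strictly the largest, we are in the second case of the theorem and part 2 applies. The matching upper bound is Theorem 1. ∎
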